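\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Sharp Step-Sizes and Rates for the Distributed Banach-Picard Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrade, Figueiredo, and Xavier proved that their distributed Banach-Picard iteration converges locally to an attractor of an average map, for an unspecified small step-size and at an unspecified linear rate. We determine both quantities. If the average contracts with factor $q$ and the Jacobians of the agents deviate from it by at most $\delta$, we obtain a formula for the worst-case rate that is valid on every network and exact on transitive ones. For $q\ge1/2$, $\delta\ge1$, and spectral gap $\gamma$, the critical step-size has order $\delta^{-1}\min\{\gamma,(1-q)^{1/4}\gamma^{1/2}\}$. We then remove differentiability and give an explicit region of convergence. The sharp threshold changes: $\gamma^{1/2}$ becomes $\gamma^{3/4}$. Finally, for differentiable maps, a modified iteration comes arbitrarily close to the centralized factor $q$, with a number of communication rounds per step that does not depend on $q$. Its communication cost is optimal among linear methods.
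\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} estimation procedures approximate a fixed point $x^\star$ of a map $H$ by the Banach-Picard iteration
\begin{equation}\label{picard}
x^{k+1}=H(x^k).
\end{equation}
If $H$ contracts with factor $q$ near $x^\star$, each digit of accuracy costs $O(1/(1-q))$ steps.

When the data that define $H$ are spread over a network, no agent can run \eqref{picard}. Andrade, Figueiredo, and Xavier \cite{AFX} proposed a distributed substitute, later applied to expectation maximization and principal component analysis \cite{AFX2}. Their main theorem provides some $\alpha^\star>0$ such that every step-size below $\alpha^\star$ gives local linear convergence. It does not say how large $\alpha^\star$ is, where the iteration may be started, or how much of the speed of \eqref{picard} survives. This paper answers these questions.

\subsection{Problem Statement}
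There are $N\ge2$ agents on a connected undirected graph. Agent $n$ knows only $H_n:\mathbb R^d\to\mathbb R^d$, and all agents seek a fixed point $x^\star$ of $H=\frac1N\sum_nH_n$. Fix an inner-product norm on $\mathbb R^d$ and numbers $0\le q<1$ and $\delta>0$. We consider two classes of problems.
\begin{itemize}
\item $\mathcal D(q,\delta)$: each $H_n$ is differentiable at $x^\star$, and the Jacobians $J_n=\mathbf J_{H_n}(x^\star)$ and $J=\mathbf J_H(x^\star)$ satisfy $\|J\|\le q$ and $\|J_n-J\|\le\delta$.
\item $\mathcal L(q,\delta)$: on the closed ball of center $x^\star$ and radius $\varrho\in(0,\infty]$, the map $H$ is $q$-Lipschitz and each $H_n-H$ is $\delta$-Lipschitz.
\end{itemize}
The individual maps may be expansive, and they need not be gradients.

The hypothesis of \cite{AFX} is $\rho(J)<1$, and its proof also differentiates each $H_n$. For every $q\in(\rho(J),1)$, some inner-product norm has $\|J\|\le q$. Hence every problem covered by that proof belongs to some $\mathcal D(q,\delta)$. If the maps are $C^1$, it also belongs to some $\mathcal L(q,\delta)$.

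\subsection{Contributions}
Let $\epsilon=1-q$, let $\gamma$ be the spectral gap of the network, and set
\begin{equation}\label{thresholds}
\alpha_1=\frac{\min\{\gamma,\epsilon^{1/4}\gamma^{1/2}\}}{\delta},\qquad
\alpha_2=\frac{\min\{\gamma,\epsilon^{1/4}\gamma^{3/4}\}}{\delta}.
\end{equation}

Theorem \ref{T1} locates the eigenvalues of the linearized iteration of \cite{AFX}, for all values of its parameters. On transitive networks, such as odd rings, the description is exact.

Theorems \ref{T2} and \ref{T3} show that the critical step-size has order $\alpha_1$ on $\mathcal D(q,\delta)$ and order $\alpha_2$ on $\mathcal L(q,\delta)$, and that no tuning allowed in \cite{AFX} improves these orders. As $q\to1$, the iteration therefore needs order $\epsilon^{-5/4}$ steps per digit in the worst case, against $\epsilon^{-1}$ for \eqref{picard}. Theorem \ref{T3} applies to the actual initialization of the algorithm, and it is global when $\varrho=\infty$. In contrast, the guarantee in \cite{AFX} requires both the iterate and an auxiliary variable to enter an unspecified neighborhood.

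Theorem \ref{T4} removes the loss. For any $\theta\in(0,1/4]$, a modified iteration has local factor below $q+2\theta\epsilon$, and its tuning does not involve $q$. With $\theta=1/4$, it uses $O\big(\log(2\delta)/(\epsilon\sqrt\gamma)\big)$ communication rounds per digit. Theorem \ref{T5} gives a matching lower bound for all linear methods.

\subsection{Remarks}
Theorem \ref{T1} holds for all $q$ and $\delta$. The other theorems assume $q\ge1/2$ and $\delta\ge1$, which can always be arranged by enlarging the class. The convergence guarantees hold on every network. The converse statements hold on specified networks, so a particular graph or problem may behave better. Theorem \ref{T4} is local and needs differentiability.

\subsection{Related Work}
The iteration of \cite{AFX} is modeled on EXTRA \cite{EXTRA}. Li, Meng, and Xie \cite{DOT} prove linear convergence of a tracking method on directed graphs, for quasi-nonexpansive and linearly regular averages. Carnevale, Mimmo, and Notarstefano \cite{CMN} distribute general centralized schemes by singular perturbation. Both works give sufficient conditions on a small parameter. The recent paper \cite{Li26} treats stochastic conservative operators and obtains sublinear rates.

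Exact results are available in other settings. Tian, Chai, and Xu \cite{Tian} compute worst-case rates of gradient tracking for optimization. Zhang \emph{et al.} \cite{Zhang} find exact stability regions for networks whose nodes share one nonlinearity, up to sign. Neither covers arbitrary maps with a contractive average. We know of no earlier appearance of the thresholds \eqref{thresholds}.

When only the average objective is strongly convex, the Mudag method \cite{Mudag} uses a number of rounds per step that grows with the logarithm of the condition number. Removing that factor is listed as open in \cite{YK}. Theorem \ref{T4} avoids the corresponding factor $\log(1/\epsilon)$ for local fixed point computation. It does not settle the question for accelerated optimization.

Several of our tools are borrowed. Shifting the auxiliary variable and changing the norm, as we do for Theorem \ref{T3}, follows analyses such as \cite{AY}. Algorithm 2 combines second-order dynamic consensus \cite{ZM} with Chebyshev mixing \cite{Scaman}. Theorem \ref{T5} uses the splitting of a problem between distant agents \cite{AS,Scaman}, the subdivided expanders of \cite{KKRY} (described in \cite{YK}), and the potential-theoretic view of linear iterations \cite{Nev}.

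\subsection{Organization of the Paper}
Section \ref{S2} presents the algorithms. Section \ref{S3} states the theorems and then proves them. Section \ref{S4} explains the exponents informally, and Section \ref{S5} concludes. The appendix records the classical results that we use.

\subsection*{Notation}
For a stacked vector $z=(z_1,\dots,z_N)$, we put $\|z\|^2=\frac1N\sum_n\|z_n\|^2$, $\bar z=\frac1N\sum_nz_n$, and $z_\perp=z-\mathbf 1\otimes\bar z$. Thus $\|z\|^2=\|\bar z\|^2+\|z_\perp\|^2$. Inner products are extended to complex vectors in the usual way. The spectral radius is $\rho(\cdot)$, the pseudoinverse of $L$ is $L^\dagger$, and $z^\star=\mathbf 1\otimes x^\star$. Throughout, $h=\alpha\delta$.

\section{The Distributed Algorithms}\label{S2}
Let $R(z)=\big(H_n(z_n)-z_n\big)_{n=1}^N$. As in \cite{AFX}, let $L=\tilde L\otimes I_d$, where $\tilde L$ is symmetric, positive semidefinite, and compatible with the graph, with kernel spanned by $\mathbf 1$ and $\rho(\tilde L)<2$. The standard choice is $I$ minus the Metropolis matrix. Let $\Lambda$ be the set of nonzero eigenvalues of $L$, and let $\gamma=\min\Lambda$.

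The family of \cite{AFX} can be written as $(z^{k+1},v^{k+1})=F(z^k,v^k)$, with $v^0=0$, $\alpha,\eta,\beta>0$, and
\begin{equation}\label{F}
F(z,v)=\big(z+\alpha R(z)-\eta Lz-v,\ v+\beta^2Lz\big).
\end{equation}
We regard $F$ as a map on $\mathbb R^{dN}\times\operatorname{range}(L)$. It is the map $\tilde F$ of \cite{AFX} after the change of variable $v=-\beta L^{1/2}\tilde U\tilde w$, and it fixes $\xi^\star=(z^\star,\alpha R(z^\star))$. \emph{Algorithm 1} is the case $\eta=1$, $\beta^2=1/2$.

We call $(\eta,\beta)$ \emph{admissible} if, for every $\lambda\in\Lambda$, both roots of
\[
\chi_\lambda(t)=(t-1)^2+\lambda\eta(t-1)+\lambda\beta^2
\]
lie in the open unit disc. This is the hypothesis of \cite[Theorem 1]{AFX}, and Algorithm 1 satisfies it.

For the modified iteration, fix $\theta\in(0,1/4]$ and let
\[
K=\Big\lceil\frac{\log(44\delta^2/\theta)}{\sqrt{2\gamma}}\Big\rceil,\qquad
Q=\frac{C_K\big(\frac{(2+\gamma)I-2L}{2-\gamma}\big)}{C_K\big(\frac{2+\gamma}{2-\gamma}\big)},
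\]
where $C_K$ is the Chebyshev polynomial of degree $K$. A product by $Q$ takes $K$ communication rounds and preserves averages. Since $|C_K|\le1$ on $[-1,1]$ and the denominator is at least $\frac12e^{K\sqrt{2\gamma}}$,
\begin{equation}\label{sigma}
\|(Qz)_\perp\|\le\sigma\|z_\perp\|,\qquad \sigma=\frac{\theta}{22\delta^2}.
\end{equation}

\setcounter{algorithm}{1}
\begin{algorithm}
\caption{Banach-Picard Iteration with Second-Order Tracking}
\begin{algorithmic}[1]
\STATE Initialization: $z^0\in\mathbb R^{dN}$ and $v^0=v^{-1}\in\operatorname{range}(L)$.
\STATE Update, with $T(z)=z+(1-\theta)R(z)$:
\begin{align*}
z^{k+1}&=Q\big(T(z^k)+2v^k-v^{k-1}\big),\\
v^{k+1}&=z^{k+1}-T(z^k).
\end{align*}
\end{algorithmic}
\end{algorithm}

Each step evaluates each $H_n$ once. The update defines a map $G$ of $(z^k,v^k,v^{k-1})$ on $\mathbb R^{dN}\times\operatorname{range}(L)^2$. It fixes $(z^\star,v^\star,v^\star)$, where $v^\star=-(1-\theta)R(z^\star)$. The choice $v^0=(1-\theta)(Q^j-I)R(z^0)$ is close to $v^\star$ when $z^0$ is close to $z^\star$ and $j$ is large.

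\section{Convergence Analysis}\label{S3}

\subsection{Auxiliary Functions and Networks}
For $t\in\mathbb C\setminus\{1\}$, define
\begin{align*}
p_\lambda(t)&=t-1+\alpha+\lambda\Big(\eta+\frac{\beta^2}{t-1}\Big),\\
a(t)&=|p_0(t)|-\alpha q,\qquad b(t)=\min_{\lambda\in\Lambda}|p_\lambda(t)|-\alpha q,
\end{align*}
and let
\[
\mathcal S=\{t\ne1:\ b(t)\le h\ \text{ or }\ a(t)b(t)\le h^2\}.
\]
As $t\to1$, we have $a\to\alpha\epsilon$ and $b\to\infty$. Both functions tend to infinity as $|t|\to\infty$. Thus $\mathcal S$ is compact. It contains $1-\alpha\epsilon$, where $a$ vanishes. Put
\[
r=\max_{t\in\mathcal S}|t|\ge1-\alpha\epsilon.
\]

We call the network \emph{transitive} if $N$ is odd, $\rho(L)\ge1$, and the permutations commuting with $\tilde L$ act transitively on the agents. Rings, tori, and complete graphs of odd order, with Metropolis weights, are examples.

\subsection{Convergence Theorems}
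By Ostrowski's theorem (see the appendix), a bound smaller than one on the spectral radius of the Jacobian gives local convergence with that asymptotic factor.

\begin{theorem}\label{T1}
Let $\alpha,\eta,\beta>0$.
\begin{enumerate}
\item[i)] For every problem in $\mathcal D(q,\delta)$, the eigenvalues of $\mathbf J_F(\xi^\star)$ lie in $\mathcal S$.
\item[ii)] On a transitive network, every $t\in\mathcal S$ is an eigenvalue of $\mathbf J_F(\xi^\star)$ for some problem in $\mathcal D(q,\delta)$ with linear maps and $d\le2N$.
\end{enumerate}
Thus $\rho(\mathbf J_F(\xi^\star))\le r$, and on transitive networks $r$ is exactly the worst case.
\end{theorem}

\begin{rem}
This contains \cite[Theorem 1]{AFX}. If $(\eta,\beta)$ is admissible, then $|\chi_\lambda(t)/(t-1)|\ge c>0$ for $|t|\ge1$ and $\lambda\in\Lambda$. For such $t$ and $\alpha\le1$, we get $a\ge\alpha\epsilon$ and $b\ge c-2\alpha$. Hence $r<1$ for all small $\alpha$.
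\end{rem}

From now on, $q\ge1/2$ and $\delta\ge1$.

\begin{theorem}\label{T2}
\ 
\begin{enumerate}
\item[i)] For Algorithm 1 with $\alpha\le\alpha_1/64$, we have $r\le1-\alpha\epsilon/2$.
\item[ii)] On a transitive network, if $(\eta,\beta)$ is admissible and $\alpha\ge8\alpha_1$, then $r\ge1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
\ 
\begin{enumerate}
\item[i)] Run Algorithm 1 on a problem in $\mathcal L(q,\delta)$, with $\alpha\le\alpha_2/96$ and $z^0=\mathbf 1\otimes x^0$. Let $\zeta^2=\frac1N\sum_n\|H_n(x^0)-H(x^0)\|^2$ and
\[
E=\Big(1+2N\alpha\sqrt{\tfrac\epsilon\gamma}\Big)\Big(\|x^0-x^\star\|^2+\frac{2\alpha\zeta^2}{\sqrt{\epsilon\gamma}}\Big).
\]
If $E\le\varrho^2$, then for all $n$ and $k$,
\[
\|z_n^k-x^\star\|^2\le E\,(1-\alpha\epsilon)^k.
\]
If $\varrho=\infty$, the same bound holds for every $z^0$, with another constant in place of $E$.
\item[ii)] On a transitive network, let $(\eta,\beta)$ be admissible and $\alpha\ge16\alpha_2$. For some problem in $\mathcal L(q,\delta)$ with $\varrho=\infty$, there are trajectories of $F$ that start arbitrarily close to $\xi^\star$ and along which $z^k\not\to z^\star$.
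\end{enumerate}
\end{theorem}

\begin{rem}
As $\alpha\to0$, $E$ tends to $\|x^0-x^\star\|^2$. Every interior point of the ball is therefore a valid starting point for small $\alpha$. Also, the failure in ii) is not caused by allowing $v^0\ne0$. Subtracting the constant $v_n^0/\alpha$ from each $H_n$ leaves $H$ and the sequence $z^k$ unchanged, and replaces $v^0$ by $0$.
\end{rem}

\begin{rem}
On a transitive network, the largest value of $1-r$ over all step-sizes and admissible tunings lies between $\epsilon\alpha_1/128$ and $8\epsilon\alpha_1$.
\end{rem}

\begin{theorem}\label{T4}
For every problem in $\mathcal D(q,\delta)$, Algorithm 2 satisfies
\[
\rho\big(\mathbf J_G(z^\star,v^\star,v^\star)\big)<q+2\theta(1-q).
\]
\end{theorem}

In a \emph{linear method}, each agent starts from the zero vector. Between rounds, it may take finitely many linear combinations of vectors it holds and apply its own map to them. In each round, it may send any of its vectors to its neighbors. The schedule and the scalar coefficients may depend on time, the network, $q$, and $\delta$, but not on the maps. Both algorithms above, started at zero, are linear methods. On affine problems, their local guarantees are global.

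\begin{theorem}\label{T5}
There is an absolute constant $c>0$ with the following property. For every $\delta\ge3$, there are networks with Metropolis weights and arbitrarily small $\gamma$ on which every linear method has, for some affine problem in $\mathcal D(q,\delta)$ with $d=4$,
\[
\limsup_k\|\hat x^k-x^\star\|^{1/k}\ge q^{1/D},\qquad D\ge\frac{c\log(2\delta)}{\sqrt\gamma}.
\]
Here $\hat x^k$ is the estimate of a fixed agent after $k$ rounds.
\end{theorem}

Since $\log(1/q)\le2\epsilon$, this lower bound is $\Omega\big(\log(2\delta)/(\epsilon\sqrt\gamma)\big)$ rounds per digit. It matches Algorithm 2 with $\theta=1/4$.

\subsection{Proof of Theorem \ref{T1}}
Let $\Delta=\operatorname{diag}(J_n-J)$. Its blocks have norm at most $\delta$ and sum to zero, so
\begin{equation}\label{Delta}
\|\Delta z\|\le\delta\|z\|,\qquad\|\overline{\Delta z}\|\le\delta\|z_\perp\|.
\end{equation}

\begin{proof}[Proof of i)]
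Let $(z,v)$ be an eigenvector with eigenvalue $t$. If $t=1$, the second component of \eqref{F} gives $Lz=0$. Averaging the first gives $J\bar z=\bar z$. Then $z=0$ and $v=0$, which is impossible.

Thus $t\ne1$, $v=\beta^2Lz/(t-1)$, and $z\ne0$. The eigenvalue equation becomes
\begin{equation}\label{eig}
\big(p_L(t)-\alpha I\otimes J\big)z=\alpha\Delta z,
\end{equation}
where $p_L(t)$ acts as $p_\lambda(t)$ on the $\lambda$-eigenspace of $L$. These eigenspaces are orthogonal and invariant under $I\otimes J$.

Suppose that $t\notin\mathcal S$, so that $b>h$, $ab>h^2$, and $a>0$. With $X=\|\bar z\|$ and $Y=\|z_\perp\|$, equations \eqref{Delta} and \eqref{eig} give
\[
aX\le hY,\qquad (b^2-h^2)Y^2\le(h^2-a^2)X^2.
\]
If $a\ge h$, the second inequality forces $Y=0$. If $a<h$, substituting the first into the second gives $a^2b^2Y^2\le h^4Y^2$, and again $Y=0$. Then $X=0$, a contradiction.
\end{proof}

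For the converse, we use the standard spectral embedding.

\begin{lemma}\label{embed}
On a transitive network, for each $\lambda\in\Lambda$ there are $m$ with $2\le m<N$ and unit vectors $\phi_1,\dots,\phi_N\in\mathbb R^m$ such that
\[
\sum_l\tilde L_{nl}\phi_l=\lambda\phi_n,\quad\sum_n\phi_n=0,\quad\frac1N\sum_n\phi_n\phi_n^T=\frac{I}{m}.
\]
\end{lemma}
\begin{proof}
Let the $m$ columns of $U$ be an orthonormal basis of the $\lambda$-eigenspace of $\tilde L$. The projector $UU^T$ is a polynomial in $\tilde L$. By transitivity, its diagonal is constant and equal to $m/N$. Take $\phi_n^T$ to be $\sqrt{N/m}$ times the $n$th row of $U$. If $m=1$, an odd number of signs would sum to zero.
\end{proof}

We identify $\mathbb C$ with $\mathbb R^2$. An eigenvalue of a complex-linear map is also an eigenvalue of the underlying real map. We also use that any $w\in\mathbb C$ can be split as
\begin{equation}\label{split}
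w=j+c,\qquad|j|\le q,\quad|c|=\max\{|w|-q,0\}.
\end{equation}

\begin{proof}[Proof of ii)]
Let $t\in\mathcal S$, let $\lambda$ attain the minimum in $b(t)$, and take $\phi_n$ from Lemma \ref{embed}. It suffices to find matrices $J_n$ in the class and a nonzero solution of \eqref{eig}.

If $b\le h$, split $p_\lambda/\alpha=j+c$, so that $|c|\le\delta$. Take
\[
J_n=jI+c\,\frac{m\phi_n\phi_n^T-I}{m-1},\qquad z_n=\phi_n.
\]
The fraction has norm one, averages to zero, and fixes $\phi_n$. Hence $J=jI$ and \eqref{eig} holds.

Otherwise, $b>h$ and $ab\le h^2$. Split $p_0/\alpha=j_0+c_0$ and $p_\lambda/\alpha=j_1+c_1$. Then $c_1\ne0$ and $|c_0c_1|\le\delta^2$. Choose $c$ with $c^2=c_0c_1$, and take
\[
J_n=\begin{bmatrix}j_0&c\phi_n^T\\ c\phi_n&j_1I\end{bmatrix},\qquad
z_n=\begin{bmatrix}c_1\\ c\phi_n\end{bmatrix}.
\]
Here $\|J\|\le q$ and $\|J_n-J\|=|c|\le\delta$. Moreover, $\alpha J_nz_n=(p_0c_1,\ p_\lambda c\phi_n)$, which is \eqref{eig}.
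\end{proof}

\subsection{Proof of Theorem \ref{T2}}
Write $s=t-1$. Both parts use the identity
\begin{equation}\label{p0}
|p_0|^2=\alpha^2+\alpha(|t|^2-1)+(1-\alpha)|s|^2.
\end{equation}

\begin{proof}[Proof of i)]
Here $\alpha\le h\le\gamma/64<1/32$. We show that no $t\ne1$ with $|t|^2\ge1-\alpha\epsilon$ belongs to $\mathcal S$.

By \eqref{p0}, $|p_0|^2\ge\alpha^2q+(1-\alpha)|s|^2$. The Cauchy-Schwarz inequality with the unit vector $(\sqrt q,\sqrt\epsilon)$ gives $|p_0|\ge\alpha q+\sqrt{\epsilon(1-\alpha)}\,|s|$. Together with the triangle inequality, this yields
\begin{equation}\label{abound}
a\ge\max\{\tfrac12\sqrt\epsilon\,|s|,\ |s|-2\alpha\}.
\end{equation}

For $\lambda\in\Lambda$, put
\[
f_\lambda=p_\lambda-\alpha=s+\lambda+\frac{\lambda}{2s}=\Big(1-\frac\lambda2\Big)s+\frac{\lambda t^2}{2s}.
\]
If $|s|^2\le\lambda/32$, then $|s|\le1/4$ and
\[
|sf_\lambda|\ge\lambda\big(\tfrac12-\tfrac14-\tfrac1{32}\big)\ge\lambda/5.
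\]
If $|s|^2>\lambda/32$, then $1-|t|^2\le|s|^2/2$. Consequently, $\operatorname{Re}(s\bar t)=\frac12(|t|^2-1+|s|^2)\ge|s|^2/4$, and
\[
\operatorname{Re}(f_\lambda\bar t)=\operatorname{Re}(s\bar t)\Big(1-\frac\lambda2+\frac{\lambda|t|^2}{2|s|^2}\Big)\ge\frac{\lambda|t|^2}{8}.
\]
In both cases $|f_\lambda|\ge\lambda/9$, since $|t|>8/9$. It follows that $|p_\lambda|-\alpha q\ge|f_\lambda|-2\alpha\ge|f_\lambda|/2$, so $b\ge\gamma/18>h$.

If $|s|^2\le\gamma/32$, the first case applies to every $\lambda$, and $b\ge\gamma/(10|s|)$. Then \eqref{abound} gives $ab\ge\gamma\sqrt\epsilon/20>h^2$. Otherwise $|s|>\gamma/8$, so $a>h$, and again $ab>h^2$. Hence $r\le\sqrt{1-\alpha\epsilon}\le1-\alpha\epsilon/2$.
\end{proof}

The next lemma also serves in the proof of Theorem \ref{T3}.

\begin{lemma}\label{res}
Let $\rho(L)\ge1$ and let $(\eta,\beta)$ be admissible. Then:
\begin{enumerate}
\item[a)] $\beta^2<\eta<4$, and there is $\tau=e^{i\Omega}$ with $0<\Omega\le\pi\sqrt\gamma$ and $p_\gamma(\tau)=\alpha+\gamma(\eta-\beta^2)$;
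\item[b)] if $\alpha\ge2$ or $h\ge8\gamma$, then $r\ge1$;
\item[c)] if $|t|=1$ and $0<|s|\le\alpha\sqrt\epsilon$, then $a(t)\le\frac32\alpha\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
The roots of $\chi_\lambda$ have product $1-\lambda(\eta-\beta^2)$ and sum $2-\lambda\eta$. Admissibility thus gives $\beta^2<\eta$ and $\lambda\eta<4$ for all $\lambda\in\Lambda$. In particular, $\eta<4$ and $\gamma\beta^2<4$. Choose $\Omega\in(0,\pi)$ with $|\tau-1|^2=\gamma\beta^2$. Then $\Omega\le\frac\pi2|\tau-1|\le\pi\sqrt\gamma$, and
\[
\tau-1+\frac{\gamma\beta^2}{\tau-1}=2\operatorname{Re}(\tau-1)=-\gamma\beta^2.
\]
This proves a).

If $\alpha\ge2$, the point $1-\alpha$ has $a\le0$, so it lies in $\mathcal S$. If $h\ge8\gamma$, then $b(\tau)\le\alpha\epsilon+4\gamma\le h$, because $\epsilon\le\delta/2$. This proves b).

In c), \eqref{p0} gives $|p_0|\le\alpha\sqrt{1+\epsilon}\le\alpha(1+\epsilon/2)$.
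\end{proof}

\begin{proof}[Proof of ii)]
By Lemma \ref{res} b), we may assume that $\alpha<2$ and $h<8\gamma$. Then $h\ge8\epsilon^{1/4}\gamma^{1/2}$, and therefore $\sqrt\epsilon<\gamma$.

Choose $t$ with $|t|=1$ and $|s|=\alpha\sqrt\epsilon$. We have $\alpha\epsilon\le|s|<3/2$ and $|s|^2\le4\epsilon<3\gamma$. Using $\lambda=\gamma$ in the definition of $b$,
\[
|s|\,b\le2|s|^2+4\gamma|s|+4\gamma\le16\gamma.
\]
Either $b\le h$, or Lemma \ref{res} c) gives
\[
ab\le\tfrac32\sqrt\epsilon\,|s|\,b\le24\gamma\sqrt\epsilon<h^2.
\]
In both cases $t\in\mathcal S$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
We begin with the dynamics of the network alone. On $\operatorname{range}(L)^2$, define
\[
\|(y,u)\|_*^2=\langle y,(I-\tfrac14L)y\rangle+2\langle u,L^\dagger u\rangle,
\]
and let $A(y,u)=(y',u+\frac12Ly')$, where $y'=(I-\frac12L)y-u$.

\begin{lemma}\label{norm}
$\|A(y,u)\|_*\le(1-\gamma/8)\|(y,u)\|_*$.
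\end{lemma}
\begin{proof}
It suffices to work in one eigenspace of $L$. Put $\nu^2=\lambda/2$, $\kappa=1-\nu^2>0$, and $u=\nu\tilde u$. Then
\[
\|(y,u)\|_*^2=V+\tfrac12\nu^2\|y\|^2,\qquad V=\kappa\|y\|^2+\|\tilde u\|^2.
\]
In these variables, $A$ reads $y'=\kappa y-\nu\tilde u$ and $\tilde u'=\kappa(\nu y+\tilde u)$. Expanding the squares gives $\kappa\|y'\|^2+\|\tilde u'\|^2=\kappa V$, and the Cauchy-Schwarz inequality gives $\|y'\|^2\le V$. Hence $\|A(y,u)\|_*^2\le(1-\lambda/4)V$.
\end{proof}

\begin{proof}[Proof of i)]
First assume $\varrho=\infty$. Let $\Gamma(x)=(H_n(x)-H(x))_{n=1}^N$, which lies in $\operatorname{range}(L)$. We drop the index $k$, mark the next iterate by $+$, and set
\[
x=\bar z,\qquad y=z_\perp,\qquad u=v+\tfrac12Lz-\alpha\Gamma(x).
\]
Put $X=\|x-x^\star\|$ and $Y=\|(y,u)\|_*$, so that $\|y\|^2\le2Y^2$.

Substitution in \eqref{F} gives
\[
(y^+,u^+)=A(y,u)+(f,\tfrac12Lf)-(0,g),
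\]
where
\[
f=\alpha\big(R(z)-R(\mathbf 1\otimes x)\big)_\perp,\qquad g=\alpha\big(\Gamma(x^+)-\Gamma(x)\big).
\]
Since $1+q+\delta\le3\delta$, we have $\|f\|\le3h\|y\|$. Therefore,
\[
\|(f,\tfrac12Lf)\|_*\le\sqrt{3/2}\,\|f\|\le6hY\le\gamma Y/16.
\]
Also, $\|(0,g)\|_*\le\sqrt{2/\gamma}\,h\|x^+-x\|$. By Lemma \ref{norm},
\[
Y^+\le(1-\gamma/16)Y+\sqrt{2/\gamma}\,h\|x^+-x\|,
\]
and convexity of the square gives
\begin{equation}\label{Y}
(Y^+)^2\le\Big(1-\frac\gamma{16}\Big)Y^2+\frac{32h^2}{\gamma^2}\|x^+-x\|^2.
\end{equation}

The average obeys $x^+-x^\star=(1-\alpha)(x-x^\star)+\alpha e$, where $e=\frac1N\sum_nH_n(z_n)-x^\star$. Each $H_n$ is $2\delta$-Lipschitz, so $\|e\|\le qX+2\delta\|y\|$. By convexity, $\|e\|^2\le qX^2+8\delta^2Y^2/\epsilon$. Expanding the squared norm of the convex combination,
\begin{align}
(X^+)^2&=(1-\alpha)X^2+\alpha\|e\|^2-\frac{1-\alpha}{\alpha}\|x^+-x\|^2\notag\\
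&\le(1-\alpha\epsilon)X^2+\frac{8h^2}{\alpha\epsilon}Y^2-\frac{\|x^+-x\|^2}{2\alpha}.\label{X}
\end{align}

Let $C=\sqrt{\gamma/\epsilon}/\alpha$ and $\Phi=X^2+CY^2$. The bound $h^2\le\epsilon^{1/2}\gamma^{3/2}/96^2$ implies
\[
\frac{32Ch^2}{\gamma^2}\le\frac1{2\alpha},\qquad\frac{8h^2}{\alpha\epsilon}\le\frac{C\gamma}{32}.
\]
Add $C$ times \eqref{Y} to \eqref{X}. Since $\alpha\epsilon\le\gamma/32$, we obtain $\Phi^+\le(1-\alpha\epsilon)\Phi$. Moreover,
\[
\|z_n-x^\star\|^2\le(X+\sqrt{2N}\,Y)^2\le(1+2N/C)\Phi.
\]
This proves the claim for arbitrary $z^0$. If $z^0=\mathbf 1\otimes x^0$, then initially $y=0$ and $u=-\alpha\Gamma(x^0)$. Thus $Y^2\le2\alpha^2\zeta^2/\gamma$, which gives the constant $E$.

For finite $\varrho$, precompose each $H_n$ with the projection onto the ball. The new maps satisfy the hypotheses on all of $\mathbb R^d$. If $E\le\varrho^2$, the bound just proved keeps their iterates in the ball, where they agree with the original maps.
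\end{proof}

\begin{proof}[Proof of ii)]
If $\alpha\ge2$ or $h\ge8\gamma$, Lemma \ref{res} b) and Theorem \ref{T1} give linear maps with an eigenvalue of modulus at least one. Multiples of the eigenvector start the required trajectories.

Assume then that $\alpha<2$ and $h<8\gamma$. It follows that $h\ge16\epsilon^{1/4}\gamma^{3/4}$ and $\epsilon<\gamma$. With $\tau$ and $\Omega$ from Lemma \ref{res}, set
\[
M=\Big\lceil\frac{\Omega}{\alpha\sqrt\epsilon}\Big\rceil,\qquad t=e^{i\Omega/M},\qquad\mu=\frac{h}{16\gamma M}<\frac1M.
\]
Then $t^M=\tau$ and $|t-1|\le\alpha\sqrt\epsilon$. Also, $\alpha\epsilon M\le\alpha\epsilon+\Omega\sqrt\epsilon\le(2+\pi)\sqrt{\epsilon\gamma}$. By Lemma \ref{res} c),
\[
a(t)\le\tfrac32\alpha\epsilon\le\frac{8\sqrt{\epsilon\gamma}}{M}\le\frac{h\mu}{2}.
\]
By Lemma \ref{res} a), $0<p_\gamma(\tau)-\alpha q\le h/2+4\gamma\le8\gamma$. Using \eqref{split}, we can therefore write
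\begin{equation}\label{match}
p_0(t)=\alpha(j+c_0\mu),\qquad\mu\,p_\gamma(\tau)=\alpha(q\mu+c_1),
\end{equation}
with $|j|\le q$, $|c_0|\le\delta/2$, and $|c_1|\le\delta/(2M)$.

Take $\phi_n$ from Lemma \ref{embed} with $\lambda=\gamma$. For $x=|x|e^{i\vartheta}\in\mathbb C$ and $y\in\mathbb C^m$, define
\[
\psi(x)=|x|e^{iM\vartheta},\qquad\Psi(x,y)=e^{i(1-M)\vartheta}\,\mathcal P_{|x|/M}(y).
\]
Here $\mathcal P_b$ projects onto the ball of radius $b$ about the origin, and both functions vanish at $x=0$. The maps of the agents are
\[
H_n(x,y)=\big(jx+c_0\phi_n^T\Psi(x,y),\ qy+c_1\psi(x)\phi_n\big).
\]
Their average is $(jx,qy)$, a $q$-contraction with fixed point $0$.

In polar coordinates, $\psi$ is seen to be $M$-Lipschitz. The function $\Psi$ is $1$-Lipschitz in $y$. It is also $1$-Lipschitz in $x$: its rate of change is at most $1/M$ radially and at most $(M-1)/M$ tangentially. So $\Psi$ is jointly $\sqrt2$-Lipschitz. The squared Lipschitz constant of $H_n-H$ is thus at most $\delta^2/2+\delta^2/4$, and the problem lies in $\mathcal L(q,\delta)$.

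Finally, consider
\[
z_n^k=(t^k,\ \mu\tau^k\phi_n),\qquad v_n^k=\Big(0,\ \frac{\beta^2\gamma\mu\tau^k}{\tau-1}\phi_n\Big).
\]
The projection is inactive because $\mu<1/M$. Hence
\[
H_n(z_n^k)=\big((j+c_0\mu)t^k,\ (q\mu+c_1)\tau^k\phi_n\big).
\]
By \eqref{match}, $(z^k,v^k)$ is a trajectory of $F$, and it stays at a constant positive distance from $\xi^\star=0$. The maps are positively homogeneous, so every positive multiple of this trajectory is again a trajectory.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}
Suppose that the Jacobian has an eigenvalue $t=|t|e^{i\varphi}$ with $|t|\ge q+2\theta\epsilon>1/2$. Its eigenvector has the form $(z,v,v/t)$. With $\mathcal T=\theta I+(1-\theta)(I\otimes J+\Delta)$, the update of $v$ gives $v=z-\mathcal Tz/t$. In particular, $z\ne0$. The update of $z$ then gives
\begin{equation}\label{eig2}
tz=Q\big((1-1/t)^2\,\mathcal Tz+(2-1/t)z\big).
\end{equation}
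Put $X=\|\bar z\|$, $Y=\|z_\perp\|$, $\kappa=|1-1/t|\le3$, and $a=|t-\theta|-(1-\theta)q$.

Since $\bar v=0$, we have $t\bar z=\overline{\mathcal Tz}$, and \eqref{Delta} gives $aX\le\delta Y$. Next, $\|(\mathcal Tz)_\perp\|\le\delta X+2\delta Y$ and $|2-1/t|\le4$. By \eqref{sigma} and \eqref{eig2},
\[
|t|Y\le\sigma\big(\kappa^2\delta X+22\delta Y\big).
\]
As $22\sigma\delta\le1/4\le|t|/2$, it follows that
\begin{equation}\label{XY}
Y\le\frac{2\sigma\delta\kappa^2}{|t|}X,\qquad aX\le\frac{2\sigma\delta^2\kappa^2}{|t|}X.
\end{equation}

It remains to compare $\kappa^2$ with $a$. From $|t-\theta|\ge|t|-\theta\cos\varphi$, we get
\[
a\ge(|t|-q-\theta\epsilon)+\theta(1-\cos\varphi).
\]
The first bracket is at least $\theta\epsilon$, so $a>0$. It is also at least $\theta\big|1-|t|\big|$, as one checks separately for $|t|\le1$ and $|t|>1$. Since $\big|1-|t|\big|\le|t|$,
\[
\kappa^2|t|^2=(1-|t|)^2+2|t|(1-\cos\varphi)\le2|t|a/\theta.
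\]
Inserting this in \eqref{XY} gives
\[
aX\le\frac{4\sigma\delta^2}{\theta|t|^2}\,aX\le\frac{16}{22}\,aX.
\]
Thus $X=0$, and then $Y=0$ by \eqref{XY}. This contradicts $z\ne0$. \hfill$\square$

\subsection{Proof of Theorem \ref{T5}}
The first lemma bounds the rate in terms of a distance. The second provides networks on which that distance is large.

\begin{lemma}
Suppose that two sets $\mathcal A$ and $\mathcal B$, each with at least $N/(1+\delta)$ agents, are at graph distance $D\ge1$. Then every linear method has $\limsup_k\|\hat x^k-x^\star\|^{1/k}\ge q^{1/D}$ on some affine problem in $\mathcal D(q,\delta)$ with $d=4$.
\end{lemma}
\begin{proof}
For $|\omega|\le q$, consider $H_n(x)=\omega B_nx+e_1$ on $\mathbb C^2$, where
\[
B_n=\frac{N}{|\mathcal A|}e_2e_1^T\ \text{ on }\mathcal A,\qquad B_n=\frac N{|\mathcal B|}e_1e_2^T\ \text{ on }\mathcal B,
\]
and $B_n=0$ elsewhere. This problem lies in $\mathcal D(q,\delta)$, and $x_1^\star=1/(1-\omega^2)$.

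Every computed vector is a polynomial in $\omega$, with even first coordinate and odd second coordinate. An evaluation raises the degree by at most one. Only agents in $\mathcal A$ can raise an even degree, and only agents in $\mathcal B$ can raise an odd one. Each increase after the first therefore requires $D$ more rounds. Consequently,
\[
P_k(\omega)=1-(1-\omega^2)\hat x_1^k(\omega)
\]
has degree at most $n_k=3+k/D$. It also satisfies $P_k(1)=1$, and $|P_k(\omega)|\le2\|\hat x^k-x^\star\|$ for $|\omega|\le q$.

If $P_k(\omega)\not\to0$ at some point of this disc, we are done. Otherwise, Baire's theorem gives a smaller disc on which the $P_k$ are uniformly bounded. By Bernstein's inequality, the functions $\frac1k\log|P_k|$ are then uniformly bounded above on $|\omega|=q$.

Let $\nu$ be the harmonic measure of this circle seen from the point $1$. The function $\log|P_k(\omega)|-n_k\log|\omega/q|$ is subharmonic and bounded above outside the circle. Its value at $1$ gives
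\[
n_k\log q\le\int\log|P_k|\,d\nu.
\]
By the reverse Fatou lemma,
\[
\frac{\log q}{D}\le\int\limsup_k\frac1k\log|P_k|\,d\nu.
\]
The integrand is thus at least $(\log q)/D$ at some $\omega$.
\end{proof}

\begin{lemma}
For every $\delta\ge3$, there are networks with Metropolis weights and arbitrarily small $\gamma$ that contain such sets with $D=\Omega(\log(2\delta)/\sqrt\gamma)$.
\end{lemma}
\begin{proof}
If $\delta$ is below a large absolute constant, take a ring of $4\ell$ agents and two opposite arcs of $\ell$ agents each. Here $D=\ell+1$ and $\gamma=\Theta(\ell^{-2})$.

Otherwise, take a cubic expander with $n_0\in[\delta/5,2\delta/5]$ vertices, and insert $\ell$ new vertices into each edge. Then $N\le\frac52n_0\ell\le\delta\ell$. The expander has diameter $\Omega(\log n_0)$. The vertices inserted into two far-apart edges therefore form suitable sets, with $D=\Omega(\ell\log\delta)$.

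It remains to estimate $\gamma$. Let $f$ be a function on the agents, with energy $\mathcal E=\sum_{n\sim l}(f_n-f_l)^2$. Let $f_0$ be its mean over the original vertices. Along a subdivided edge with energy $\mathcal E_e$, the squared oscillation of $f$ is at most $(\ell+1)\mathcal E_e$. By expansion, the sum of $(f-f_0)^2$ over the original vertices is $O(\ell\mathcal E)$. The sum over all agents is then $O(\ell^2\mathcal E)$. All edge weights are at least $1/4$, so $\gamma=\Omega(\ell^{-2})$. A sine wave supported on one subdivided edge shows that $\gamma=O(\ell^{-2})$.
\end{proof}

The two lemmas together prove Theorem \ref{T5}.

\section{Intuition for the Thresholds}\label{S4}
This section is heuristic and is not used in the proofs.

Suppose that $H$ multiplies the error by $qe^{i\vartheta}$, with $\vartheta$ small. At each step, the average of the iterates turns by about $\alpha\vartheta$ and shrinks by a fraction of order $\alpha(\epsilon+\vartheta^2)$. The variable $v$ cancels constant differences between the agents, but it lags behind moving ones. The lag creates a relative disagreement of order $h\alpha\vartheta/\gamma$, which returns to the average multiplied by $h$. Stability thus requires
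\[
h^2\vartheta/\gamma\lesssim\epsilon+\vartheta^2.
\]
The worst angle is $\vartheta=\sqrt\epsilon$, which gives $h\lesssim\epsilon^{1/4}\gamma^{1/2}$. The other condition, $h\lesssim\gamma$, comes from a weakly damped oscillation of the network at frequency about $\sqrt\gamma$.

A nonsmooth map can convert the slow rotation into that resonant frequency. This is the role of $\psi$ in the proof of Theorem \ref{T3}, while $\Psi$ converts it back. The disagreement grows by a factor $\gamma^{-1/2}$, which accounts for the exponent $3/4$.

In Algorithm 2, the factor $(1-1/t)^2$ in \eqref{eig2} makes the lag quadratic in $\vartheta$. The damping is also quadratic, so the two can be compared without reference to $\epsilon$.

\section{Conclusion and Future Work}\label{S5}
We replaced the existence statement of \cite{AFX} by an exact worst-case rate and by sharp step-size thresholds, both with and without differentiability. These results show that the original iteration loses a factor $(1-q)^{-1/4}$ against its centralized counterpart as $q\to1$. For differentiable maps, second-order tracking removes the loss, at a communication cost that is optimal among linear methods.

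Three questions remain open here: the exact rate on networks without symmetry, the thresholds for nonsmooth contractions in norms that do not come from an inner product, and whether the cost of Algorithm 2 can be attained on $\mathcal L(q,\delta)$.

\appendices
\section{Auxiliary Results}

\begin{theorem}[Ostrowski; see {\cite[Section 10.1]{OR}}]
Let a map on a finite-dimensional space be differentiable at a fixed point $\xi^\star$, with a Jacobian of spectral radius $\rho<1$. Every trajectory that starts close enough to $\xi^\star$ satisfies $\limsup_k\|\xi^k-\xi^\star\|^{1/k}\le\rho$.
\end{theorem}

\begin{theorem}[Bernstein; see \cite{Ransford}]
If a polynomial $P$ of degree at most $n$ satisfies $|P|\le B$ on the disc $|\omega-\omega_0|\le b$, then $|P(\omega)|\le B(|\omega-\omega_0|/b)^n$ outside that disc.
\end{theorem}

\begin{theorem}[Expanders; see \cite{HLW}]
There is $c>0$ such that, for every sufficiently large even $n_0$, some cubic graph on $n_0$ vertices has Laplacian spectral gap at least $c$.
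\end{theorem}

\end{document}
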